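# An Almost Quadratic Algorithm for Cardinality Constrained Knapsack Problems with a Fixed Number of Integer Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of choosing exactly $k$ out of $n$ items, each having an integer profit and $m$ weights in $\{0,\dots,\Delta\}$. For fixed $m$ and $\varepsilon>0$, we show that a most profitable solution with prescribed or bounded total weights can be found deterministically in time $\tilde O(n+\min\{n,\Delta^m\}\,\Delta^{m+\varepsilon})$. The hidden factor is polylogarithmic in $n$ and in the numbers of the input, with an exponent depending on $m$ and $\varepsilon$. The same bound holds for integer programs with $m$ constraints, coefficients of absolute value at most $\Delta$, and bounded variables. This lowers the exponent of $\Delta$ from $m(m+1)$ to $2m+\varepsilon$. For the ordinary binary knapsack problem it gives the running time $\tilde O(n\Delta^{1+\varepsilon})$.

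## 1 Introduction

The cardinality constrained multicriteria knapsack problem asks for a fixed number of items with large profit and small weight in each of several criteria:

$$
\begin{aligned}
\max\ & p(x)=\sum_{e=1}^n p_ex_e\\
\min\ & w^i(x)=\sum_{e=1}^n w^i_ex_e,\qquad i=1,\dots,m\\
\text{subject to }& \sum_{e=1}^n x_e=k,\qquad x\in\{0,1\}^n .
\end{aligned}
\tag{CCMKP}
$$

Seipp, Ruzika, and Paquete [20] solve it in time $O(n+k^2)$ for two binary weights. Their method is to compute a most profitable solution for each weight vector. They ask for an extension to more weight functions and point to the growing number of possible item exchanges as the obstacle.

We study any fixed number $m$ of weights with coefficients in $\{0,\dots,\Delta\}$ and integer profits. There are now about $\Delta^m$ types of items, and an optimal solution can differ from the optimum of the linear relaxation in very many items. We show that a most profitable solution of a given weight can nevertheless be found in time almost quadratic in $\Delta^m$.

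It is convenient to treat the cardinality as one more weight. Let $A\in\mathbb Z^{d\times n}$ have columns $a_e$, and let the entries of row $i$ be bounded in absolute value by the positive integer $\Delta_i$. Let $p\in\mathbb Z^n$ and put

$$
V=\prod_i\Delta_i,\qquad Q_0=\prod_i[-\Delta_i,\Delta_i],\qquad P=2+\max_e|p_e| .
$$

We write $\#M$ for the number of integer points in a set $M$.

**Definition 1.** A solution $x\in\{0,1\}^n$ has *weight* $Ax$. Following [20], it is *viable* if no solution of the same weight has a larger profit. Items with equal columns form a *class*, and $u$ denotes the number of classes. The *composition* of a solution lists the number of chosen items in each class.

A viable solution takes the most profitable items of each class, so we represent it by its composition. The notation $\tilde O$ hides a factor $(\log nPV)^{O(1)}$, whose constant and exponent depend on $d$ and $\varepsilon$.

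**Theorem 2.** *Fix $d\ge1$ and $\varepsilon>0$. Given $A$, $p$, and a finite set $T\subseteq\mathbb Z^d\cap nQ_0$, a deterministic algorithm computes for every $t\in T$ the composition of a viable solution of weight $t$, or reports that none exists, in total time*

$$\tilde O\big(n+u\,V^{\varepsilon}\,\#(T+Q_0)\big).$$

*For a single weight this is $\tilde O(n+uV^{1+\varepsilon})$.*

**Corollary 3.** *Fix $m\ge1$ and $\varepsilon>0$, and let the profits be integers.*

1. *With weights in $\{0,\dots,\Delta\}$, a most profitable set of exactly $k$ items subject to $m$ weight equations or capacity constraints can be found in time $\tilde O(n+\min\{n,\Delta^m\}\Delta^{m+\varepsilon})$. For $m=1$ this is at most $\tilde O(n+\Delta^{2+\varepsilon})$.*
2. *The same bound holds for integer programs with $m$ equations or inequalities, integer coefficients of absolute value at most $\Delta$, and $n$ variables with finite bounds. Here $\tilde O$ also hides powers of the logarithms of the bounds and right-hand sides. In particular, the binary knapsack problem can be solved in time $\tilde O(n\Delta^{1+\varepsilon})$.*
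3. *For $k\geq1$, all nondominated points of (CCMKP), with one composition for each, can be computed in time $\tilde O(n+\min\{n,\Delta^m\}\Delta^{\varepsilon}(k\Delta)^m)$.*

Knapsack problems with binary weights are treated in [11, 20], and dynamic programming under a cardinality constraint in [3]. For integer programs with $m$ rows and bounded variables, Eisenbrand and Weismantel [7] obtain the running time $\tilde O(n\Delta^{m(m+1)})$ for fixed $m$. Jansen and Rohwedder [14] reach the exponent $2m$ when the variables have no upper bounds. By the reductions in [6, 14], an exponent below $2m$ would give a truly subquadratic algorithm for $(\min,+)$-convolution.

For one row and no cardinality constraint, Bringmann [1] and Jin [15], building on [4], achieve $\tilde O(n+\Delta^2)$. He and Xu [13] achieve $\tilde O(n^{3/2}\Delta)$, and it has been asked whether $\tilde O(n\Delta)$ is possible (see [2, 15]). Corollary 3 answers this up to the factor $\Delta^\varepsilon$. For the multiple-choice variant, which we do not treat, Pawlewicz [18] recently obtained $O(n+\Delta^4)$. We know of no earlier almost quadratic bound for a cardinality constraint, or for two or more rows with bounded variables. Our constants grow quickly with $m$, so we say nothing about the regime of growing $m$ studied in [19].

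Our approach combines several classical ideas. The alternative between an integer point and a thin direction is that of Lenstra's algorithm [17], and the use of characters goes back to Gomory's group relaxation [10]. The bodies in Section 2 are variants of Macbeath regions, and their packing argument follows [8]. Fourier analysis of subset sums was developed by Freiman and others [9]; a related structure theorem is proved in [5]. Lifting a Bohr set to a lattice and the pigeonhole argument for dissociated sets are standard in additive combinatorics [21]. Lattice reduction has also been used recently to speed up Bellman's algorithm [22]. Our contribution is a structure theorem for optimal solutions (Theorem 11) and a recursion which increases the total number of dynamic programming states by only a polylogarithmic factor per level.

Section 2 contains the structural results. Section 3 describes the algorithm and proves Theorem 2 and Corollary 3. Section 4 concludes.

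## 2 Structural Properties

The algorithm is recursive. An *instance* consists of a union $E$ of classes of the input, with their profits, and with new columns $a_e\in\mathbb Z^d$ which are constant on each class.

**Notation.** From now on $d_0$ is the dimension of the input, and $\varepsilon\le1$. Put $\eta=\varepsilon/(2d_0+2)$ and fix an integer $D$ with

$$
\sum_{j=d_0}^{D-2}\frac1{40j}>d_0+1+\frac1\eta. \tag{1}
$$

All instances will have dimension less than $D$. Let

$$
\ell=\ell_0+2\lceil\log_2 nPV\rceil,\qquad \rho=\lceil V^\eta\ell^{C}\rceil,\qquad \Psi_{\max}=\rho^{\,d_0+1+1/\eta},
$$

where first $C$ and then $\ell_0$ are chosen sufficiently large in terms of $d_0$ and $\varepsilon$. Except in the final running time, implied constants do not depend on $C$ and $\ell_0$. We may therefore assume that $\rho\le2^\ell$, that $\ell$ exceeds every constant below, and that every fixed positive power of $\rho$ below exceeds every power of $\ell$ below.

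For $F\subseteq E$, the vector $x_F$ agrees with $x$ on $F$ and is zero elsewhere. Inner products are written by juxtaposition. For real $s$, we denote by $\langle s\rangle$ the representative of $s$ modulo $1$ in $(-\frac12,\frac12]$.

**Observation 4.** Let $M\subseteq\mathbb R^d$ be compact, convex, and symmetric about $0$, and let $s\ge1$. The integer points of any translate of $sM$ are covered by at most $(2s+1)^d$ integer translates of $M$. To see this, take a maximal set of these points with pairwise differences outside $M$, and compare volumes of translates of $M/2$ within their affine hull.

**Lemma 5.** *Let $B=\operatorname{conv}\{\pm a_e:e\in E\}$. Pass to the lattice of integer points in the span of $B$. In a suitable basis of this lattice, the box $Q=\prod_i[-q_i,q_i]$ with $q_i=\max_e|a_{ie}|\ge1$ satisfies $B\subseteq Q\subseteq O(1)B$.*

*Proof.* Choose a Euclidean norm within a constant factor of the norm with unit ball $B$, and an LLL-reduced basis $(h_i)$ for it [16]. Such a basis satisfies $\|\sum_i s_ih_i\|=\Theta(\max_i|s_i|\,\|h_i\|)$. Hence $q_i\|h_i\|=O(1)$, and all points of $Q$ have norm $O(1)$. □

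We always normalize instances in this way, discarding requested weights outside the span. The *size* of an instance is

$$\Psi=\prod_{i=1}^d\rho q_i=\Theta(\#(\rho B)).$$

An instance without nonzero columns has $d=0$ and $\Psi=1$. The input has size $O(\rho^{d_0}V)\le\Psi_{\max}$, and sizes will decrease during the recursion. In the rest of this section, $1\le d<D$ and $\Psi\le\Psi_{\max}$.

We make the profits generic once, at the start. With $H=\lceil 4(D+1)!\,\Psi_{\max}n^{D+1}\rceil$, replace $p_e$ by

$$H^{D+1}p_e+\sum_{j=0}^D H^je^j .$$

The new profits have $O(\ell)$ bits. The added terms sum to less than $H^{D+1}$, so a solution which is viable for the new profits is viable for the old ones.

Let $c\ne0$ be an integer vector with at most $D+1$ nonzero entries, each of absolute value at most $D!\,\Psi_{\max}$. By the Vandermonde determinant, one of the numbers $\sum_ec_ee^j$, $0\le j\le D$, is nonzero. All of them are smaller than $H$ in absolute value. Considering the first nonzero one shows that $pc\neq0$.

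For $t\in\mathbb R^d$ let $v(t)=\max\{px:x\in[0,1]^E,\ Ax=t\}$. Below we only consider $t$ for which this linear program is feasible.

**Observation 6.** Take a basic optimal dual solution $\lambda$ for $v(t)$ and put $\gamma_e=|p_e-\lambda a_e|$. The $d$ *basic* items have $\gamma_e=0$. All $d\times d$ minors of $A$ are at most $D!\,\Psi_{\max}$ in absolute value. By Cramer's rule and genericity, every other item has $\gamma_e\ge\delta_{\min}$, where $\delta_{\min}=2^{-O(\ell)}$ is a fixed power of two. Hence the optimum $y=y(t)$ is unique and is integral on the nonbasic items. For all $x\in[0,1]^E$,

$$
px=v(t)+\lambda(Ax-t)-\sum_e\gamma_e|x_e-y_e|. \tag{2}
$$

The next definition describes the room for movement around nearly optimal fractional solutions.

**Definition 7.** For $\delta>0$ let

$$
\begin{aligned}
K(t,\delta)&=\{x\in[0,1]^E: Ax=t,\ px\ge v(t)-\delta\},\\
U(t,\delta)&=\{z\in\mathbb R^E: x\pm z\in[0,1]^E\text{ for some }x\in K(t,\delta)\},\\
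S(t,\delta)&=\{Az:z\in U(t,\delta)\}.
\end{aligned}
$$

For $f\colon E\to\mathbb R_{\ge0}$ let $N(f)=\max\{\sum_ef_e|z_e|:z\in U(t,\delta)\}$. For $F\subseteq E$ let $N(F)=N(\mathbf 1_F)$.

We omit $(t,\delta)$ when it is clear. The set $U$ is convex and *solid*: if $z\in U$ and $|z'_e|\le|z_e|$ for all $e$, then $z'\in U$. The function $N$ is monotone and subadditive.

**Lemma 8.**

1. *$K-K\subseteq2U$.*
2. *$U(t,s\delta)\subseteq sU(t,\delta)$ for $s\ge1$.*
3. *If $t'\in t+S$, then $U(t',\delta)\subseteq4U$ and $K(t',\delta)-K\subseteq11U$.*
4. *If $t'\in t+\frac12S$, then $U\subseteq4U(t',\delta)$.*

*Proof.* For part 1 use the midpoint of the two points. For part 2 replace a witness $x$ by $(1-\frac1s)y(t)+\frac1sx$.

For part 3 write $t'=t+Az$, where $z\in U$ has the witness $x\in K$. Let $x'\in K(t',\delta)$. Then $px'\ge p(x+z)-\delta$, so

$$x''=\tfrac12(x'+x-z)\in K(t,2\delta).$$

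If $x'$ is a witness for $z'$, then $x''$ is one for $z'/2$, and so $z'\in4U$. Moreover, for $\bar x\in K$,

$$x'-\bar x=2(x''-\bar x)-(x-\bar x)+z\in8U+2U+U .$$

For part 4 write $t'=t+\frac12Az$, with $z$ and $x$ as before. The point $\frac23y(t')+\frac13(x-z)$ has weight $t$, so $2v(t')\le3v(t)-p(x-z)$. Let $\bar z\in U$ have the witness $\bar x$. Then $x'=\frac12(x+z+\bar x)$ has weight $t'$ and

$$2v(t')-2px'\le3v(t)-2px-p\bar x\le3\delta.$$

Thus $x'$ witnesses $\bar z/2\in U(t',2\delta)\subseteq2U(t',\delta)$. □

**Lemma 9.** *Let $g_e\in\mathbb R^r$ for $e\in E$, and let $M=\{\sum_ez_eg_e:z\in U\}$. Then $N(\{e:sg_e\notin M\})\le rs$ for all $s>0$.*

*Proof.* By Auerbach's lemma, there are at most $r$ linear functionals $\psi_i$ on the span of $M$ with $|\psi_i|\le1$ on $M$ and $\|g\|_M\le\sum_i|\psi_i(g)|$. Let $z\in U$. Since $U$ is solid, $g_e$ lies in this span whenever $z_e\ne0$, and $\sum_e|z_e||\psi_i(g_e)|\le1$ for each $i$. Hence $\sum_e|z_e|\|g_e\|_M\le r$. □

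Put $G=\rho^{1/(20d)}$. Let $R$ be the set of vectors in $[0,1)^d$ whose coordinates are fractions with denominators at most $G$. Then $|R|\le G^{2d}=\rho^{1/10}$.

**Definition 10.** A vector $\theta\in\mathbb R^d$ is *thin* for $(t,\delta)$ if

$$N\big(e\mapsto\min\{|\langle\theta a_e\rangle|,\ 1/\rho\}\big)\le2\ell^8 .$$

It is *almost rational* if $\theta\equiv r+\beta\pmod{\mathbb Z^d}$ with $r\in R$ and $q_i|\beta_i|\le\rho^{-1/2}$ for all $i$.

A solution $x$ of weight $t$ is *$\delta$-close* if $x-y(t)=z+z'$, where

$$z\in11\ell^2U,\qquad \|z'\|_1\le\rho,\qquad Az'_F\in S\ \text{ for all }F\subseteq E.$$

The following theorem is the basis of the algorithm.

**Theorem 11.** *Let $x^*$ be a viable solution of weight $t$ and let $\delta>0$. Suppose that $B\subseteq\frac8\rho S(t,\delta)$ and that every vector which is thin for $(t,\delta)$ is almost rational. Then $x^*$ is $\delta$-close.*

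*Proof.* We construct a competitor of weight $t$ which copies a few decisions of $x^*$ and is otherwise random and cheap. Let $y$ and $\gamma$ be as in Observation 6.

*Step 1: A lattice.* Remove from $E$ the basic items and the items with $\gamma_e>\delta$. By (2), every $z\in U$ satisfies $\sum_e\gamma_e|z_e|\le\delta$. So the removed set has $N$-value at most $d+1$.

For $r\in R$, let $O_r$ be the set of remaining items with $ra_e\notin\mathbb Z$. As long as some $O_r$ is nonempty and has $N(O_r)\le\sqrt\rho$, remove it. Each $r$ is used at most once. The final set $E_0$ therefore satisfies $N(E\setminus E_0)\le d+1+\rho^{3/5}$.

By assumption and Lemma 5, $S\supseteq2c\rho Q$ for a constant $c>0$. Comparing support functions gives

$$
\{Az_F:z\in U\}\supseteq c\rho Q\qquad\text{whenever }N(E\setminus F)\le\rho^{2/3}. \tag{3}
$$

In particular, the lattice $\Lambda$ generated by the columns of $E_0$ has full rank. Let $\Lambda^*\supseteq\mathbb Z^d$ be its dual. Note that

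$$
\beta\in\Lambda^*\ \text{ and }\ |\beta a_e|<1\text{ for all }e\quad\Longrightarrow\quad\beta=0. \tag{4}
$$

Every vector of $\Lambda^*$ is thin and hence almost rational. By (4), two of them with the same $r\in R$ are congruent modulo $\mathbb Z^d$. Thus $[\mathbb Z^d:\Lambda]=[\Lambda^*:\mathbb Z^d]\le\rho^{1/10}$.

Let $y^\circ\in\{0,1\}^E$ agree with $x^*$ on the basic items and with $y$ elsewhere. Flipping a nonbasic coordinate $e$ of $y^\circ$ changes the weight by $b_e=(1-2y_e)a_e$. Let $X^*$ be the set on which $x^*$ and $y^\circ$ differ. Choose a minimal set $X\subseteq X^*$ with

$$\tau:=t-Ay^\circ-\sum_{e\in X}b_e\in\Lambda .$$

By minimality, the partial sums of $(b_e)_{e\in X}$ are distinct modulo $\Lambda$. So $|X|\le\rho^{1/10}$ and $\tau\in(d+\rho^{1/10})Q$.

Put $E_1=E_0\setminus X$. Then $N(E\setminus E_1)\le\rho^{2/3}$. Let $U_1$ consist of the vectors of $U$ supported on $E_1$, and let

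$$S_1=\Big\{\sum_ez_eb_e:z\in U_1\Big\},\qquad \Gamma=\{\beta:|\beta w|\le\ell^8\text{ for all }w\in S_1\}.$$

By (3) and solidity, $S_1\supseteq c\rho Q$. Hence $|\beta a_e|=O(\ell^8/\rho)$ for $\beta\in\Gamma$ and all $e$. We claim that

$$
N\big(e\mapsto|\langle\theta a_e\rangle|\,\mathbf 1_{E_1}(e)\big)\le\ell^8\quad\Longrightarrow\quad\theta\in\Lambda^*+\Gamma. \tag{5}
$$

Such a $\theta$ is thin, so $\theta\equiv r+\beta$ as in Definition 10. Suppose that $r\notin\Lambda^*$. Then $O_r\neq\emptyset$, so $N(O_r\setminus X)\ge\sqrt\rho/2$. On $O_r$ we have

$$|\langle\theta a_e\rangle|\ge G^{-d}-d\rho^{-1/2}\ge\rho^{-1/20}/2 .$$

This contradicts the premise of (5). Hence $r\in\Lambda^*$, and $\langle\theta a_e\rangle=\beta a_e$ on $E_1$. The premise now says that $\beta\in\Gamma$.

*Step 2: A few directions detect all other characters.* For $z\in U_1$ put

$$\varphi_z(\theta)=\sum_ez_e\langle\theta b_e\rangle,\qquad \kappa_z(\theta)=\sum_e|z_e|\langle\theta b_e\rangle^2 .$$

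Say that $z$ *misses* $\theta$ if $|\varphi_z(\theta)|\le\ell^5$ and $\kappa_z(\theta)\le\ell^5$. We construct $z^1,\dots,z^J\in U_1$, with $J=O(\ell)$, such that every $\theta$ missed by all of them lies in $\Lambda^*+\Gamma$.

For $i\le d$, choose $z^i$ such that $\sum_ez^i_eb_e$ is $c\rho q_i$ times the $i$-th unit vector. For $j>d$, suppose that some $\theta^j\notin\Lambda^*+\Gamma$ is missed by $z^1,\dots,z^{j-1}$. By (5) and solidity we can choose $z^j\in U_1$ with $\varphi_{z^j}(\theta^j)>\ell^8$.

Let $L=2n\sum_iq_i$. Suppose that the process reaches $J=d+1+\lceil d\log_2L\rceil=O(\ell)$. Then two different subset sums of $\theta^{d+1},\dots,\theta^J$ agree modulo $\mathbb Z^d$ up to $1/L$ in every coordinate. For the smallest index $j$ in which the two subsets differ, we obtain

$$\theta^j\equiv\theta^0+\sum_{i>j}\epsilon_i\theta^i,\qquad \epsilon_i\in\{0,\pm1\},\qquad|\theta^0b_e|\le\frac1{2n}.$$

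The vector $z^j$ misses $\theta^0$ and all $\theta^i$ with $i>j$. For at most $J$ real numbers $r_i$,

$$\Big|\Big\langle\sum_ir_i\Big\rangle-\sum_ir_i\Big|\le4\Big(\sum_i|r_i|\Big)^2\le4J\sum_ir_i^2,$$

because the left side vanishes if $\sum_i|r_i|<\frac12$ and is at most $2\sum_i|r_i|$ otherwise. Apply this to $r_0=\theta^0b_e$ and $r_i=\epsilon_i\langle\theta^ib_e\rangle$, and sum over $e$ with coefficients $z^j_e$. We get $\varphi_{z^j}(\theta^j)\le J\ell^5+4J^2\ell^5<\ell^8$, a contradiction. So the process stops with $J=O(\ell)$.

*Step 3: Random flips.* Let $x^j\in K$ be a witness for $z^j$. Put $\sigma_e=\frac1J\sum_j|x^j_e-y_e|$ for $e\in E_1$. Since $y$ is integral on $E_1$, Lemma 8(1) and (2) give

$$
\frac1J\sum_j|z^j_e|\le\sigma_e\le1,\qquad\sigma\in2U_1,\qquad\sum_e\gamma_e\sigma_e\le\delta,\qquad\sum_e\sigma_eb_e\in2\rho^{2/3}Q .
$$

For the last relation, use $A(x^j-y)=0$ and $N(E\setminus E_1)\le\rho^{2/3}$. Consequently there are numbers $s_i=O(\rho^{-1/3})$ such that

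$$\bar\xi=\frac14\sigma+\sum_{i\le d}s_iz^i\qquad\text{satisfies}\qquad\sum_e\bar\xi_eb_e=\tau.$$

Let $\zeta_j,\zeta'_j$, $j\le J$, be independent random variables on $[-1,1]$ with density proportional to $(1-s^2)^{\ell^3}$. Put

$$\xi=\bar\xi+\frac1{16J}\sum_j(\zeta_j+\zeta'_j)z^j .$$

Then $\sigma_e/16\le\xi_e\le\sigma_e/2$. Given $\xi$, form a set $I\subseteq E_1$ by including each $e$ independently with probability $\xi_e$. Let $Y=\sum_{e\in I}b_e\in\Lambda$.

Since $\gamma_e\le\delta$ on $E_1$, we have $\mathbb E\exp(\gamma(I)/\delta)\le\exp(\sum_e\gamma_e\sigma_e/\delta)\le\exp(1)$. Therefore

$$\Pr[\gamma(I)>\ell^2\delta]\le\exp(1-\ell^2). \tag{6}$$

*Step 4: The weight is met exactly.* We show that

$$\Pr[Y=\tau]\ge2^{-O(\ell)}. \tag{7}$$

Let $\chi(s)=\exp(2\pi\mathrm is)$ and $\Phi(\theta)=\mathbb E\,\chi(\theta(Y-\tau))$. Then $\Phi$ is $\Lambda^*$-periodic, and $\Pr[Y=\tau]$ is its integral over $\mathbb R^d/\mathbb Z^d$. Moreover $|\Phi(\theta)|=|\mathbb E\,\Pi|$, where

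$$\Pi=\prod_{e\in E_1}\big(1+\xi_e(\chi(\theta b_e)-1)\big).$$

First let $\theta\notin\Lambda^*+\Gamma$, and put $\kappa=\sum_e\sigma_e\langle\theta b_e\rangle^2$. The squared modulus of the factor for $e$ is at most $1-8\xi_e\langle\theta b_e\rangle^2$. So if $\kappa>\ell^2$, then $|\Pi|\le\exp(-\ell^2/4)$.

If $\kappa\le\ell^2$, then $\kappa_{z^j}(\theta)\le J\ell^2\le\ell^5$ for all $j$. By Step 2, $|\varphi_{z^j}(\theta)|>\ell^5$ for some $j$. Fix all the variables $\zeta_i,\zeta_i'$ except $\zeta_j$, and regard $\Pi$ as a polynomial in a complex variable $s=\zeta_j$. For $|\operatorname{Re}s|\le1$ and $|\operatorname{Im}s|\le\frac1{10}$ we have $|\xi_e|\le\sigma_e$. The estimates

$$|1+w|\le\exp\big(\operatorname{Re}w+\tfrac12|w|^2\big),\qquad \chi(r)-1=2\pi\mathrm i\langle r\rangle+O(\langle r\rangle^2)$$

yield

$$|\Pi|\le\exp\Big(-\frac{\pi}{8J}\,\varphi_{z^j}(\theta)\operatorname{Im}s+O(\ell^2)\Big).$$

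The density of $\zeta_j$ is a polynomial with normalizing factor $O(\ell^3)$. We may thus replace the segment $[-1,1]$ by the other three sides of a rectangle of height $\frac1{10}$, on the side where $\varphi_{z^j}(\theta)\operatorname{Im}s\ge0$. On the vertical sides $|1-s^2|\le\frac14$, and on the horizontal side $|1-s^2|\le3$. The expectation over $\zeta_j$ is therefore at most

$$\exp(O(\ell^2))\Big(4^{-\ell^3}+3^{\ell^3}\exp(-\Omega(\ell^4))\Big)$$

in modulus. In both cases, $|\Phi(\theta)|\le\exp(-\ell^2/4)$.

Now let $\beta\in\Gamma$. Given $\xi$, the mean of $Y-\tau$ is

$$Z=\frac1{16J}\sum_j(\zeta_j+\zeta_j')\sum_ez^j_eb_e\in\tfrac18S_1 ,$$

and the variance of $\beta Y$ is at most $\max_e|\beta b_e|\cdot\sum_e\sigma_e|\beta b_e|=O(\ell^{16}/\rho)$. Hence

$$\Phi(\beta)=\mathbb E\,\chi(\beta Z)+O(\ell^{16}/\rho).$$

The variable $Z$ is the sum of two independent, identically distributed, symmetric variables. So $\mathbb E\,\chi(\beta Z)\ge0$ for all $\beta$. On $\ell^{-8}\Gamma$ this expectation is at least $\cos(\pi/4)$. It follows that

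$$\operatorname{Re}\int_\Gamma\Phi\ \ge\ \operatorname{vol}(\ell^{-8}\Gamma)\Big(\frac12-O(\ell^{8d+16}/\rho)\Big)\ \ge\ 2^{-O(\ell)},$$

where the last inequality uses $S_1\subseteq nQ$. By (4), the translates of $\Gamma$ by $\Lambda^*$ are disjoint. Each of them contributes this same integral, and the rest of the torus contributes at most $\exp(-\ell^2/4)$ in modulus. This proves (7).

*Step 5: Comparison with $x^*$.* By (6) and (7), some outcome has $Y=\tau$ and $\gamma(I)\le\ell^2\delta$. Flipping $X\cup I$ in $y^\circ$ gives a solution of weight $t$. Since $x^*$ is viable, (2) implies $\gamma(X^*\setminus X)\le\ell^2\delta$.

Let $\tilde x$ arise from $x^*$ by undoing the flips in $X$, and put $z'=x^*-\tilde x$. Then $\|z'\|_1\le\rho^{1/10}$, and $Az'_F\in|X|B\subseteq S$ for every $F$. In particular $A\tilde x\in t+S$. By (2), $\tilde x\in K(A\tilde x,\ell^2\delta)$. Parts 3 and 2 of Lemma 8 give

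$$\tilde x-y\in11U(t,\ell^2\delta)\subseteq11\ell^2U .$$

□

**Example 12.** Let $d=1$, let $q$ be much larger than $\rho$, and ignore the perturbation. Take many items of weight $q$ and many of weight $q+1$, all of profit $q$. For a suitable $t\equiv\lfloor q/2\rfloor\pmod q$, the linear relaxation uses only the first kind, while every solution needs at least $\lfloor q/2\rfloor$ items of the second kind. The obstruction is the vector $\theta=1/q$, which is thin for $\delta\le q$.

Appending the integer nearest to $\theta a_e$ as a second weight gives the columns $(q,1)$ and $(q+1,1)$. They form a lattice basis, so the size drops from about $\rho q$ to $O(\rho^2)$. The algorithm searches for such additional weights. ◁

## 3 An Algorithm for Viable Solutions

The algorithm groups the requested weights around a few centers. For each center it tries to append one weight which makes the instance smaller. Items which do not fit the new weight are set aside and later added by dynamic programming.

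### 3.1 Appending a Weight

Fix a pair $(t,\delta)$ with its sets $U$ and $S$ and its function $N$. Its *window* is

$$W=W(t,\delta)=S\cap\rho^2Q .$$

A *candidate* is a vector $\theta\in[0,1)^d$ with $\rho q_i\theta_i\in\mathbb Z$ for all $i$. There are $\Psi$ candidates. For a candidate $\theta$ let

$$E_\theta=\{e:|\langle\theta a_e\rangle|\le2d/\rho\}.$$

Put $\omega_e=\langle\theta a_e\rangle$ on $E_\theta$ and $\omega_e=0$ elsewhere. Let

$$\hat S=\{(Az,\omega z):z\in U\}\subseteq\mathbb R^{d+1}.$$

Compute a symmetric polytope $\hat S_0$ with $O(1)$ vertices such that $\hat S_0\subseteq\hat S\subseteq O(1)\hat S_0$. The *lifted instance* has the items and columns

$$E'=\{e\in E_\theta:\rho^2(a_e,\omega_e)\in\hat S_0\},\qquad a'_e=(a_e,\ \theta a_e-\omega_e)\in\mathbb Z^{d+1}.$$

Let $A'$ be its matrix, $B'=\operatorname{conv}(\{0\}\cup\{\pm a'_e:e\in E'\})$, and $\Psi'$ its size after normalization.

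**Definition 13.** The candidate $\theta$ is *admissible* if

- (A1) $N(E\setminus E')\le\ell\rho^2$,
- (A2) $(0,s)\in\hat S$ implies $|s|\le\ell^9$,
- (A3) $\Psi'\le\rho^{-1/(40d)}\Psi$.

**Lemma 14.**

1. *If $B\not\subseteq\frac2\rho S$, then $\theta=0$ is admissible.*
2. *Let $t^*\in t+\frac12S$. If some $\theta^*$ is thin for $(t^*,\delta)$ and not almost rational, then some candidate is admissible.*

*Proof.* For part 1, we have $E_\theta=E$ and $\omega=0$. So (A2) is trivial, and (A1) follows from Lemma 9. Ignoring the last coordinate, $\rho B'\subseteq\rho Q\cap\frac1\rho S$. Choose a column $a\notin\frac2\rho S$. The translates of $\rho B'$ by $0,a,\dots,\rho a$ are disjoint and lie in $2\rho Q$. Thus $\Psi'=O(\Psi/\rho)$, which gives (A3).

For part 2, reduce $\theta^*$ modulo $\mathbb Z^d$. Write $\theta^*=\theta+\beta$ with a candidate $\theta$ and $|\beta a_e|\le d/\rho$ for all $e$. Let $f_e=\min\{|\langle\theta^*a_e\rangle|,1/\rho\}$. By Lemma 8(4), $N(f)\le8\ell^8$.

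Outside $E_\theta$ we have $f_e=1/\rho$, so $N(E\setminus E_\theta)\le8\ell^8\rho$. Together with Lemma 9 this proves (A1).

On $E_\theta$ we have $\omega_e+\beta a_e=\langle\theta^*a_e\rangle$, which is at most $3d/\rho$ in absolute value. Hence $|\omega_e+\beta a_e|\le3df_e$ for all $e\in E$. It follows that

$$|s+\beta w|\le\ell^9\qquad\text{for all }(w,s)\in\hat S. \tag{8}$$

This proves (A2). It also shows that every integer point $(w,j)$ of $\rho B'$ satisfies

$$w\in\rho Q,\qquad|\theta^*w-j|\le\ell^9/\rho. \tag{9}$$

In particular, $w$ determines $j$.

We claim that some integer point $g\in Q$ satisfies $|\langle h\theta^*g\rangle|>\rho^{-1/2}$ for all integers $1\le h\le G$. If no unit vector has this property, then $\theta^*\equiv r+\beta'$ with $r\in R$ and $|\beta'_i|\le\rho^{-1/2}$ for all $i$. Since $\theta^*$ is not almost rational, $q_i|\beta'_i|>\rho^{-1/2}$ for some $i$. Choose a positive integer $s\le q_i$ with

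$$\rho^{-1/2}<s|\beta'_i|\le2\rho^{-1/2},$$

and let $g$ be $s$ times the $i$-th unit vector. The number $hsr_i$ is an integer or has distance at least $1/G$ from the integers. Also $\rho^{-1/2}<|hs\beta'_i|\le2G\rho^{-1/2}<1/(2G)$. The claim follows.

Project the integer points of $\rho B'$ to the first $d$ coordinates. By (9), the translates of this set by $0,g,\dots,\lfloor G\rfloor g$ are disjoint. They lie in $2\rho Q$. Thus $\Psi'=O(\Psi/G)$, which gives (A3). □

### 3.2 Windows

For an admissible candidate define

$$\hat W=\{(w,j)\in\mathbb R^{d+1}:w\in\rho^2Q,\ (w,\theta w-j)\in\hat S\}.$$

This set is convex and symmetric, projects onto $W$, and contains $\rho^2B'$. By (A2), its fiber over any $w$ has length at most $2\ell^9$. So by Observation 4,

$$
\text{every translate of }O(\ell^5)\hat W\text{ contains at most }\ell^{O(1)}\#W\text{ integer points.} \tag{10}
$$

**Lemma 15.** *Let $\theta$ be admissible for $(t,\delta)$ and let $y=y(t)$. Let $x^*$ be a $2\delta$-close solution of weight $t^*\in t+\frac12W$. Then $A'(x^*-y)_{E'}\in\ell^5\hat W$, and every $F\subseteq E\setminus E'$ satisfies*

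$$\|(x^*-y)_F\|_1\le\ell^5\rho^2,\qquad A(x^*-y)_{E\setminus F}\in\ell^5W .$$

*Proof.* Lemma 8 gives $U(t^*,2\delta)\subseteq8U$ and $y(t^*)-y\in11U$. Hence $x^*-y=z+z'$, where $z\in\ell^3U$, $\|z'\|_1\le\rho$, and $Az'_F\in8S$ for all $F$.

Let $F\subseteq E\setminus E'$. By (A1), $\|(x^*-y)_F\|_1\le\ell^4\rho^2+\rho$. Also $A(x^*-y)_F\in(\ell^3+8)S$. Together these give $A(x^*-y)_F\in2\ell^4W$. Subtracting this from $A(x^*-y)=t^*-t$ proves the statements about $F$.

Finally, the image of $(x^*-y)_{E'}$ under $(A,\omega)$ lies in $(\ell^3+1/\rho)\hat S$, by the definition of $E'$. Its first $d$ coordinates lie in $\ell^5\rho^2Q$, by the case $F=E\setminus E'$. This proves the first statement. □

These bounds lead to the following procedure.

**Algorithm 1** Extend$(t,\delta,\theta)$

1. Compute the composition of $y=y(t)$.
2. Call Algorithm 2 for the lifted instance and the set $T'$ of integer points in $A'y_{E'}+\ell^5\hat W$. Delete the last weight coordinate, and keep the best solution for each resulting weight.
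3. Process the classes of $E\setminus E'$ one by one. Extend each stored solution by the $\nu$ best items of the class, for every possible $\nu$ within $\ell^5\rho^2$ of the sum of $y$ over the class. With $F$ the union of the classes not yet processed, keep the best solution for each weight in $Ay_{E\setminus F}+\ell^5W$.
4. Return the final table.

Every stored entry is a solution of the stated weight. Suppose that the recursive call is correct. Then, for every $x^*$ as in Lemma 15, the table contains a solution of weight $t^*$ and profit at least $px^*$.

The *load* of a set $T$ of requested weights is $\mu=\#(T+\rho^2Q)$. The windows of well separated centers have total size $O(\mu)$.

**Lemma 16.** *Fix $\delta$ and let $t_1,\dots,t_s\in T$ have windows $W_i=W(t_i,\delta)$. If $t_j\notin t_i+\frac12W_i$ for all $i<j$, then $\sum_i\#W_i=O(\mu)$.*

*Proof.* Suppose that $t'$ lies in both $t_i+\frac1{40}W_i$ and $t_j+\frac1{40}W_j$, where $i<j$. Lemma 8 gives

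$$S(t_j,\delta)\subseteq4S(t',\delta)\subseteq16S(t_i,\delta).$$

So $W_j\subseteq16W_i$ and $t_j-t_i\in\frac{17}{40}W_i$, a contradiction. The sets $t_i+\frac1{40}W_i$ are therefore disjoint subsets of $T+\rho^2Q$. Apply Observation 4. □

### 3.3 The Recursive Algorithm

Let $\delta_{\max}=2^{O(\ell)}$ be a power of two exceeding $\sum_e|p_e|$.

**Algorithm 2** Viable solutions for a set $T$ of weights

1. Normalize the instance. If $d=0$, return the set of items with positive profit as the solution of weight $0$.
2. Delete from $T$ all weights for which the linear relaxation is infeasible.
3. For each power of two $\delta\in[\delta_{\min},\delta_{\max}]$, unmark all weights. Then repeat the following while some $t\in T$ is unmarked:
   - (a) Choose such a $t$ as a *center* and mark all weights in $t+\frac12W(t,\delta)$.
   - (b) Test the candidate $0$. Only if it is not admissible, test all other candidates.
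   - (c) If an admissible candidate was found, run Extend$(t,\delta,\theta)$ for one such $\theta$.
4. For each weight in $T$, return the best solution found, if any.

**Theorem 17.** *Algorithm 2 has recursion depth less than $D$, meets only dimensions less than $D$, and returns a viable solution for every feasible weight in $T$.*

*Proof.* A call at depth $h$ has dimension at most $d_0+h$. By (A3), its size is at most

$$\Psi_{\max}\prod_{j=d_0}^{d_0+h-1}\rho^{-1/(40j)}.$$

Sizes are at least $1$, so (1) gives $d_0+h\le D-2$. This proves the first two statements. We prove correctness by induction from the deepest calls. The case $d=0$ is clear.

Let $x^*$ be a viable solution of weight $t^*\in T$. For each $\delta$, let $t_\delta$ be a center which marks $t^*$. Call $\delta$ *successful* if $(t_\delta,\delta)$ has an admissible candidate. By Lemma 15, it suffices to find a successful $\delta$ for which $x^*$ is $2\delta$-close.

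The value $\delta_{\min}$ is successful. Indeed, Observation 6 gives $\|z\|_1\le d+1$ for all $z\in U(t_{\delta_{\min}},\delta_{\min})$. So the corresponding set $S$ lies in $(d+1)B$, and Lemma 14(1) applies.

If $\delta_{\max}$ is successful, we are done. In this case $x^*\in K(t^*,2\delta_{\max})$, so $x^*$ is $2\delta_{\max}$-close by Lemma 8(1).

Otherwise some $\delta$ is successful while $2\delta$ is not. By Lemma 14(1) and Lemma 8(4),

$$B\subseteq\tfrac2\rho S(t_{2\delta},2\delta)\subseteq\tfrac8\rho S(t^*,2\delta).$$

By Lemma 14(2), every vector which is thin for $(t^*,2\delta)$ is almost rational. Theorem 11 shows that $x^*$ is $2\delta$-close. □

For the running time we use the following standard results [12, Chapter 6; 17]. Consider a rational polytope of fixed dimension whose vertices have $O(\ell)$ bits. Linear optimization and separation reduce to each other with $\ell^{O(1)}$ time and oracle calls. Within the same bound one can write a point as a convex combination of vertices, and find an integer point or decide that there is none. By bisection, all integer points can be listed at this cost per point.

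*Proof of Theorem 2.* Correctness is Theorem 17. At the start, we sort each class by profit and store prefix sums. This takes time $\tilde O(n)$.

*Geometric operations.* Let $f$ be constant on classes. A linear function can be maximized over

$$\{(Ax,px,fx):x\in[0,1]^E\}$$

by one binary search per class, which also gives the composition of a maximizer. Substituting $x^\pm=x\pm z$ expresses $S$, $\hat S$, and $N(f)$ through two copies of such a polytope and $O(1)$ linear constraints. All numbers involved have $O(\ell)$ bits.

Hence time $u\ell^{O(1)}$ suffices for each of the following: computing $v(t)$ and the composition of $y(t)$; optimizing over $B$, $S$, $\hat S$, $W$, or $\hat W$; and listing one integer point of a window.

To obtain $\hat S_0$, choose points of $\hat S$ successively. Each is to maximize, up to a constant factor, the distance from the span of its predecessors, which takes $O(1)$ linear optimizations. By back substitution, every point of $\hat S$ has coefficients $O(1)$ in the resulting basis. So the symmetric convex hull of the chosen points can serve as $\hat S_0$. The same construction provides the Euclidean norm in Lemma 5. Since $\hat S_0$ is explicit, determining $E'$ and testing (A1)–(A3) takes time $u\ell^{O(1)}$ per candidate.

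*One center.* If the candidate $0$ is not admissible, then $S\supseteq\frac\rho2B$ by Lemma 14(1), and so $\Psi=O(\#W)$. Step 3(b) therefore takes time $u\ell^{O(1)}\#W$ in every case.

The dynamic program in Algorithm 1 has at most $u$ stages, $\ell^{O(1)}\#W$ states per stage, and $O(\ell^5\rho^2)$ transitions per state. Compositions are recovered by back pointers. Apart from the recursive call, a center thus costs $u\rho^2\ell^{O(1)}\#W$.

The normalized box of the lifted instance lies in $O(1)B'$, and $\rho^2B'\subseteq\hat W$. By (10), the recursive call has load at most $\ell^{O(1)}\#W$.

*All calls.* There are $O(\ell)$ values of $\delta$. By Lemma 16, a call of load $\mu$ costs $u\rho^2\ell^{O(1)}\mu$ apart from its recursive calls, and these have total load at most $\ell^{O(1)}\mu$. The depth is constant. By Observation 4, the initial load is $O(\rho^{2d_0})\#(T+Q_0)$. The total time is therefore

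$$\tilde O(n)+u\,\rho^{2d_0+2}\,\ell^{O(1)}\,\#(T+Q_0).$$

Finally, $\rho^{2d_0+2}=\tilde O(V^\varepsilon)$. □

### 3.4 Consequences

*Proof of Corollary 3.* We begin with part 2. Shift the lower bounds to zero. Turn each inequality into an equation by a bounded slack variable with a unit column and zero profit. Regard a variable with upper bound $b$ as $b$ consecutively numbered binary items.

These items need not be written down. The algorithm accesses a class only through the profit of its $\nu$-th best item and the total profit of its $\nu$ best items. In the sorted class, the copies of one variable form a run. Along a run the perturbed profit is a polynomial of bounded degree in the item number. So both quantities can be computed in time $\ell^{O(1)}$, after sorting the runs and storing their prefix sums. The total number of copies enters only through its logarithm.

Now apply Theorem 2 with $\varepsilon/m$ in place of $\varepsilon$, one requested weight, $V=\Delta^m$, and $u=O(\min\{n,\Delta^m\})$.

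For part 1, add the cardinality constraint as a row. Its entries are bounded by $1$, so $V$ is still $\Delta^m$.

For part 3, take $T=\{k\}\times\{0,\dots,k\Delta\}^m$, for which $\#(T+Q_0)=O((k\Delta)^m)$. Every efficient solution is viable. As in [20], dominated points are removed in one pass over the grid, which stores at each point the largest profit attained at a componentwise smaller or equal weight. □

## 4 Conclusion

For a fixed number $m$ of weights bounded by $\Delta$ and integer profits, a viable solution of the cardinality constrained knapsack problem can be computed in time $\tilde O(n+\min\{n,\Delta^m\}\Delta^{m+\varepsilon})$. Up to an arbitrarily small loss in the exponent, neither the cardinality constraint nor upper bounds on the variables raise the exponent $2m$ known for unbounded integer programs.

The reason is structural. A viable solution is close to the linear optimum unless the nearly optimal fractional solutions are confined in a real or an arithmetic direction. Such a direction can be found, and it yields a smaller instance at almost no cost in the number of states.

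The result is asymptotic. The recursion depth is bounded only by an exponential function of $m/\varepsilon$, and it enters the exponent of the logarithmic factor. It remains open whether the factor $\Delta^\varepsilon$ and the dependence on the length of the profits can be removed, and whether the method can be made efficient when $m$ grows.
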